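\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{natbib}
\usepackage{enumerate}

\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cx}{\mathcal{C}(\mathcal{X})}

\begin{document}

\title[Posterior contraction for Poisson point processes]{A note on posterior contraction for Poisson point processes without tests or sieves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove the theorem of Gugushvili and Spreij on posterior contraction for the intensity function of a Poisson point process, in a non-asymptotic form, by H\"older's inequality and an explicit Gaussian integral.
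\end{abstract}


\maketitle

\section{Introduction}
\label{intro}

Poisson point processes are the standard model for points that fall in a region without interacting; see \cite{kingman93}. Let $\mathcal{X}$ be a compact metric space carrying a Borel probability measure $\mu.$ A random counting measure $X$ on $\mathcal{X}$ is a Poisson point process with intensity function $\lambda$ if
\begin{enumerate}[(i)]
\item its counts in disjoint Borel sets are independent, and
\item its count in a Borel set $B$ has the Poisson distribution with mean $\int_B\lambda\dd\mu.$
\end{enumerate}
The statistical problem is to recover an unknown intensity function $\lambda_0$ from a sample $X^{(n)}=(X_1,\ldots,X_n)$ of independent copies of the process.

All intensity functions below are continuous and strictly positive. Write $\pp_\lambda$ for the law of $X,$ and $\pp_{\mathrm{sp}}$ for this law when $\lambda\equiv1.$ The density of $\pp_\lambda$ relative to $\pp_{\mathrm{sp}}$ at a configuration $\xi$ is
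\begin{equation}
\label{density}
p_\lambda(\xi)=\exp\left(\int_{\mathcal{X}}\log\lambda\dd\xi-\int_{\mathcal{X}}(\lambda-1)\dd\mu\right),
\end{equation}
see Theorem 1.3 in \cite{kutoyants98}. Hence the law $\pp^{(n)}_\lambda$ of the sample has density $L_\lambda=\prod_{i=1}^n p_\lambda(X_i)$ relative to $\nu=\pp_{\mathrm{sp}}^{\otimes n}.$ This density is measurable in the data and continuous in $\lambda$ for the uniform norm, and is therefore jointly measurable. A prior $\Pi$ gives rise to the posterior
\begin{equation*}
\Pi(A|X^{(n)})=\frac{\int_A L_\lambda\dd\Pi(\lambda)}{\int L_\lambda\dd\Pi(\lambda)},
\end{equation*}
and one asks how fast the latter concentrates around $\lambda_0$ when the data have law $\pp^{(n)}_{\lambda_0}.$

For a prior that is a Lipschitz transformation of a Gaussian process, Theorem 3 in \cite{gugu13} gives a rate in terms of the concentration function of the process. Its proof joins two substantial results by means of bounds on three divergences between Poisson laws. The first is the general contraction theorem of \cite{ghosal00} and \cite{ghosal01}, which rests on the existence of exponentially powerful tests against Hellinger balls, a covering argument, and a lower bound on the denominator in Bayes' formula. The second is Theorem 2.1 in \cite{vdv08}, which constructs sieves of small entropy and nearly full prior mass from Borell's isoperimetric inequality and the Cameron--Martin formula. The related results in \cite{belitser15} and \cite{kirichenko15} also go through sieves and entropy bounds, and we know of no earlier proof of the theorem that does without them.

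In this note we give a proof that needs none of these tools. H\"older's inequality bounds the expected posterior mass outside a ball by a product of three integrals. One of them is an average of Hellinger affinities and is exponentially small. The other two are controlled by a Gaussian integral that can be evaluated exactly. Apart from formula \eqref{density} and elementary facts on Gaussian variables, the only result we quote is the spectral theorem for compact self-adjoint operators. The argument also yields an exponential bound for every $n,$ with explicit constants.

Section \ref{results} contains the theorem, its proof, and remarks on the origin of the ideas involved. Section \ref{priors} applies the theorem to two families of priors. The two computations on which the proof relies are carried out in Appendix \ref{appendix}.

\section{Main result}
\label{results}

As in \cite{gugu13}, two intensity functions are compared through the Hellinger distance between the laws they induce,
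\begin{equation*}
\rho(\lambda_1,\lambda_2)=\left\{\int\left(p_{\lambda_1}^{1/2}-p_{\lambda_2}^{1/2}\right)^2\dd\pp_{\mathrm{sp}}\right\}^{1/2}.
\end{equation*}
Let $\cx$ be the space of continuous functions on $\mathcal{X}$ with the uniform norm $\|\cdot\|_\infty,$ and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ be the inner product and the norm of $L_2(\mu).$ Note that $\|\cdot\|_2\leq\|\cdot\|_\infty.$

We turn to the prior. Let $W=(W(x):x\in\mathcal{X})$ be a zero-mean Gaussian process with continuous sample paths, and let $\gamma$ be its law on $\cx.$ Probabilities and expectations involving $W$ are written $\widetilde{\pp}$ and $\widetilde{\ex}.$ Fix $\kappa>0$ and a function $g:\rr\rightarrow[\kappa,\infty)$ with Lipschitz constant $\overline{g}>0.$ The prior $\Pi$ is the law of $g(W).$ For $w\in\cx$ we abbreviate $L_{g(w)}$ to $L_w.$

The reproducing kernel Hilbert space $\mathbb{H}$ of $W$ consists of the functions $h(x)=\widetilde{\ex}[W(x)H],$ where $H$ ranges over the closed linear span of the variables $W(x)$ in $L_2(\widetilde{\pp}),$ and is normed by $\|h\|_{\mathbb{H}}^2=\widetilde{\ex}H^2.$ The concentration function at $w\in\cx$ is
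\begin{equation}
\label{cf}
\phi_w(\varepsilon)=\inf_{h\in\mathbb{H}:\|h-w\|_\infty<\varepsilon}\frac12\|h\|_{\mathbb{H}}^2-\log\widetilde{\pp}(\|W\|_\infty<\varepsilon),\quad\varepsilon>0,
\end{equation}
with $\inf\emptyset=\infty.$

Instead of the prior mass of a ball centred at $w,$ we will work with its smoothed version
\begin{equation*}
G(w)=\int e^{-\tau\|v-w\|_2^2/2}\dd\gamma(v)\in(0,1],\quad\text{where}\quad\tau=\frac{2n\overline{g}^2}{\kappa}.
\end{equation*}
The first lemma explains this choice, and contains all that we need to know about the Poisson model.

\begin{lemma}
\label{lemma1}
For all $v,w\in\cx,$
\begin{enumerate}[(i)]
\item $\int\sqrt{L_vL_w}\dd\nu\leq e^{-n\rho^2(g(v),g(w))/2};$
\item $\int L_w^2/L_v\dd\nu\leq e^{\tau\|v-w\|_2^2/2}.$
\end{enumerate}
\end{lemma}

The second lemma contains all that we need to know about the prior. The identity in its first part takes the place of the sieves and their entropy.

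\begin{lemma}
\label{lemma2}
For all $w\in\cx$ and $\varepsilon>0,$
\begin{enumerate}[(i)]
\item $\int G^{-1}\dd\gamma=G(0)^{-2}\leq G(w)^{-2},$ where $G^{-1}=1/G;$
\item $-\log G(w)\leq\phi_w(\varepsilon)+\tau\varepsilon^2.$
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix \ref{appendix}. In the theorem, $\ex_{\lambda_0}$ denotes expectation under $\pp^{(n)}_{\lambda_0}.$

\begin{thm}
\label{mainthm}
Let $W,$ $g$ and $\Pi$ be as above, and let $\lambda_0=g(w_0)$ for some $w_0\in\cx.$ Then for all $n\geq1$ and $r>0,$
\begin{equation}
\label{bound1}
\ex_{\lambda_0}\Pi(\lambda:\rho(\lambda_0,\lambda)>r|X^{(n)})\leq e^{-nr^2/5}\,G(w_0)^{-4/5}.
\end{equation}
If $\varepsilon_n>0$ satisfies $\phi_{w_0}(\varepsilon_n)\leq n\varepsilon_n^2,$ and if $M>M_0=(4+8\overline{g}^2/\kappa)^{1/2},$ then
\begin{equation}
\label{bound2}
\ex_{\lambda_0}\Pi(\lambda:\rho(\lambda_0,\lambda)>M\varepsilon_n|X^{(n)})\leq e^{-(M^2-M_0^2)n\varepsilon_n^2/5}.
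\end{equation}
If in addition $\varepsilon_n\rightarrow0,$ then $\Pi(\lambda:\rho(\lambda_0,\lambda)>M\varepsilon_n|X^{(n)})\rightarrow0$ in $\pp^{(n)}_{\lambda_0}$-probability.
\end{thm}

The last assertion includes Theorem 3 in \cite{gugu13}. There $g$ is also assumed invertible and $w_0=g^{-1}(\lambda_0)$ is assumed to lie in the support of $W,$ which is a subset of $\cx.$

\begin{proof}
Let $m=\int L_v\dd\gamma(v)$ be the denominator in Bayes' formula. It is positive, and it is finite $\nu$-almost everywhere because $\int m\dd\nu=1.$

Fix $w\in\cx$ and put $k(v)=e^{-\tau\|v-w\|_2^2/2}.$ The Cauchy--Schwarz inequality gives $G(w)^2\leq m\int k(v)^2/L_v\dd\gamma(v).$ Multiply by $L_w^2/m,$ integrate, and apply Lemma \ref{lemma1} (ii) to get
\begin{equation}
\label{chi}
\int\frac{L_w^2}{m}\dd\nu\leq\frac{1}{G(w)^2}\int k(v)^2\int\frac{L_w^2}{L_v}\dd\nu\dd\gamma(v)\leq\frac{1}{G(w)^2}\int k\dd\gamma=\frac{1}{G(w)}.
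\end{equation}

Now let $A=\{w:\rho(\lambda_0,g(w))>r\},$ so that the posterior probability in \eqref{bound1} is $\pi=m^{-1}\int_AL_w\dd\gamma(w).$ Consider the following three functions of the data:
\begin{equation*}
S=\int_A\sqrt{L_{w_0}L_w}\dd\gamma(w),\qquad T=\int\frac{L_w^2}{m}\dd\gamma(w),\qquad U=\frac{L_{w_0}^2}{m}.
\end{equation*}
By Fubini's theorem, Lemma \ref{lemma1} (i), inequality \eqref{chi} and Lemma \ref{lemma2} (i),
\begin{equation*}
\int S\dd\nu\leq e^{-nr^2/2},\qquad\int T\dd\nu\leq\int\frac{\mathrm{d}\gamma}{G}\leq\frac{1}{G(w_0)^2},\qquad\int U\dd\nu\leq\frac{1}{G(w_0)}.
\end{equation*}
H\"older's inequality, applied to $L_w=(L_w^{1/2})^{2/3}(L_w^2)^{1/3},$ shows that
\begin{equation*}
(m\pi)^3\leq\left(\int_AL_w^{1/2}\dd\gamma(w)\right)^2\int L_w^2\dd\gamma(w)=\frac{S^2}{L_{w_0}}\,mT.
\end{equation*}
Since $\pi\leq1,$ it follows that $(L_{w_0}\pi)^5\leq L_{w_0}^5\pi^3\leq S^2TU^2.$ By H\"older's inequality once more,
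\begin{equation*}
\left(\int L_{w_0}\pi\dd\nu\right)^5\leq\left(\int S\dd\nu\right)^2\left(\int T\dd\nu\right)\left(\int U\dd\nu\right)^2\leq\frac{e^{-nr^2}}{G(w_0)^4},
\end{equation*}
which is \eqref{bound1}.

If $\phi_{w_0}(\varepsilon_n)\leq n\varepsilon_n^2,$ then $-4\log G(w_0)\leq M_0^2n\varepsilon_n^2$ by Lemma \ref{lemma2} (ii), and \eqref{bound1} with $r=M\varepsilon_n$ gives \eqref{bound2}.

Finally, let $\varepsilon_n\rightarrow0.$ If some $W(x)$ has positive variance, then
\begin{equation*}
n\varepsilon_n^2\geq\phi_{w_0}(\varepsilon_n)\geq-\log\widetilde{\pp}(|W(x)|<\varepsilon_n)\rightarrow\infty,
\end{equation*}
and the last assertion follows from \eqref{bound2} and Markov's inequality. Otherwise $W=0$ almost surely and $\mathbb{H}=\{0\}.$ Finiteness of $\phi_{w_0}(\varepsilon_n)$ then forces $w_0=0,$ and the posterior is the point mass at $\lambda_0.$
\end{proof}

\begin{rem}
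\label{reml2}
The proof of Lemma \ref{lemma2} (ii) uses the uniform norm only as an upper bound for $\|\cdot\|_2.$ Hence \eqref{bound2} remains true when both uniform norms in \eqref{cf} are replaced by $L_2(\mu)$-norms, which weakens the condition on $\varepsilon_n.$ \qed
\end{rem}

\begin{rem}
\label{remcredit}
Several of the ingredients are known. Inequality \eqref{chi} is the $\chi^2$-version of a bound of \cite{haussler97} on the divergence from a mixture. Versions for power divergences, the $\chi^2$-divergence among them, are given in Section 5 of \cite{chen16}, where they serve to bound Bayes risks from below. Formula \eqref{product} for $G$ is the classical Laplace transform of a Gaussian quadratic form, and a log-determinant and a squared reproducing kernel norm occur in the same way in the regret bounds of \cite{seeger08}. The variable $G(W)$ is a smoothed relative of the randomly centred small ball probabilities of \cite{dereich05}. Comparison of the true law with the Bayesian marginal, effected here by $U,$ is the theme of \cite{kleijn21}. What we add is the observation that the mean of $1/G(W)$ can replace the entropy and remaining mass conditions, and that for a Gaussian prior it equals $G(0)^{-2}.$ \qed
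\end{rem}

\begin{rem}
\label{remtestfree}
Tests have been avoided before. The idea of producing a Hellinger affinity from the square root of the likelihood, as in $S,$ is taken from \cite{walker01}. For posteriors built from a fractional power of the likelihood it gives rates under a prior mass condition alone; see \cite{zhang06} and \cite{bhattacharya19}. For the ordinary posterior, the results in \cite{zhang06}, \cite{walker07} and \cite{xing08} are the closest in spirit to ours. They require a bound on a sum of powers of prior masses over a covering of the model, and for a Gaussian prior such a covering still has to be constructed. Another route, through Wasserstein distances, Laplace approximations and Poincar\'e inequalities, is followed in \cite{dolera26}. That paper proves a different statement, on contraction in Sobolev norms for the exponential link and Gaussian series priors. \qed
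\end{rem}

\section{Examples of the prior}
\label{priors}

We illustrate each of the two bounds in Theorem \ref{mainthm}, taking $\mathcal{X}=[0,1]^d$ with the Lebesgue measure. The symbols $\lesssim$ and $\asymp$ denote one- and two-sided inequalities up to multiplicative constants.

\begin{exam}
\label{example1}
Let $d=1,$ and let $W$ be the modified Riemann--Liouville process with parameter $\beta>0$ from Example 1 in \cite{gugu13}. If $w_0$ is $\beta$-H\"older, then $\phi_{w_0}(\varepsilon)\lesssim\varepsilon^{-1/\beta}$ as $\varepsilon\downarrow0,$ by Theorem 4.3 in \cite{vdv08}. For large $n$ we may thus take $\varepsilon_n$ to be a multiple of $n^{-\beta/(2\beta+1)}.$ The right-hand side of \eqref{bound2} becomes $\exp(-cn^{1/(2\beta+1)})$ with $c>0.$ This is summable, so that the contraction even holds almost surely. \qed
\end{exam}

When the spectrum of the covariance operator is known, \eqref{bound1} gives a rate without any small ball estimate.

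\begin{exam}
\label{example2}
Let $(e_j)$ be an orthonormal basis of $L_2(\mu)$ consisting of eigenfunctions of the covariance operator of $W,$ with eigenvalues $\sigma_j^2.$ Suppose that for some $\beta>0,$
\begin{equation*}
\sigma_j^2\asymp j^{-1-2\beta/d},\qquad\sum_{j\geq1}j^{2\beta/d}\langle w_0,e_j\rangle^2<\infty.
\end{equation*}
With $J=n^{d/(2\beta+d)}$ we have $\tau\sigma_j^2\asymp(J/j)^{1+2\beta/d}.$ Therefore
\begin{gather*}
\sum_{j\geq1}\log(1+\tau\sigma_j^2)\lesssim J\int_0^\infty\log(1+t^{-1-2\beta/d})\dd t\lesssim J,\\
\frac{\tau}{1+\tau\sigma_j^2}\lesssim n\min\{1,(j/J)^{1+2\beta/d}\}\leq n(j/J)^{2\beta/d}=Jj^{2\beta/d}.
\end{gather*}
Formula \eqref{product} below now yields $-\log G(w_0)\lesssim J.$ By \eqref{bound1}, the posterior contracts at the rate $\sqrt{J/n}=n^{-\beta/(2\beta+d)}.$ \qed
\end{exam}

Lemma \ref{lemma2} does use that $W$ is Gaussian. We make no claim about randomly rescaled processes, which lie outside the statement of Theorem 3 in \cite{gugu13} and are treated there by adapting its proof.

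\appendix
\section{}
\label{appendix}

\begin{proof}[Proof of Lemma \ref{lemma1}]
Put $a=g(w)$ and $b=g(v).$ The integral in (i) equals $(1-\rho^2(a,b)/2)^n,$ which is at most $e^{-n\rho^2(a,b)/2}.$ For (ii), formula \eqref{density} shows that
\begin{equation*}
\frac{p_a^2}{p_b}=p_{a^2/b}\,\exp\left(\int_{\mathcal{X}}\frac{(a-b)^2}{b}\dd\mu\right).
\end{equation*}
Since $p_{a^2/b}$ is a probability density, $b\geq\kappa$ and $|a-b|\leq\overline{g}|v-w|,$ we obtain
\begin{equation*}
\int\frac{L_w^2}{L_v}\dd\nu=\exp\left(n\int_{\mathcal{X}}\frac{(a-b)^2}{b}\dd\mu\right)\leq\exp\left(\frac{n\overline{g}^2}{\kappa}\|v-w\|_2^2\right).\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma2}]
A Gaussian process with continuous paths has a continuous covariance function. The integral operator on $L_2(\mu)$ with this kernel is compact, self-adjoint and non-negative. By the spectral theorem, $L_2(\mu)$ has a finite or countable orthonormal basis $(e_j)$ of its eigenfunctions, with eigenvalues $\sigma_j^2\geq0.$ The variables $Y_j=\langle W,e_j\rangle$ are jointly Gaussian and uncorrelated. Hence they are independent, with $Y_j\sim N(0,\sigma_j^2).$ Completing the square, we find that for real $y$ and $t$ with $1+t\sigma_j^2>0,$
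\begin{equation}
\label{onedim}
\widetilde{\ex}\,e^{-t(Y_j-y)^2/2}=(1+t\sigma_j^2)^{-1/2}\exp\left(-\frac{ty^2}{2(1+t\sigma_j^2)}\right).
\end{equation}
Take $t=\tau$ and $y=\langle w,e_j\rangle,$ and multiply over $j.$ Parseval's identity and dominated convergence give
\begin{equation}
\label{product}
\begin{gathered}
G(w)=G(0)e^{-Q(w)},\\
G(0)=\prod_j(1+\tau\sigma_j^2)^{-1/2},\qquad Q(w)=\frac12\sum_j\frac{\tau\langle w,e_j\rangle^2}{1+\tau\sigma_j^2}.
\end{gathered}
\end{equation}

For part (i), note first that $G(w)\leq G(0),$ because $Q\geq0.$ Next use \eqref{onedim} with $y=0$ and $t=-\tau/(1+\tau\sigma_j^2),$ for which $1+t\sigma_j^2=(1+\tau\sigma_j^2)^{-1}.$ By independence and monotone convergence,
\begin{equation*}
\int\frac{\mathrm{d}\gamma}{G}=\frac{\widetilde{\ex}\,e^{Q(W)}}{G(0)}=\frac{1}{G(0)}\prod_j(1+\tau\sigma_j^2)^{1/2}=\frac{1}{G(0)^2}.
\end{equation*}

For part (ii), we may assume that $\phi_w(\varepsilon)<\infty.$ Let $h=\widetilde{\ex}[W(\cdot)H]\in\mathbb{H}$ satisfy $\|h-w\|_\infty<\varepsilon.$ By Fubini's theorem, $\langle h,e_j\rangle=\widetilde{\ex}[Y_jH]=\sigma_jc_j,$ where $c_j=\widetilde{\ex}[Y_jH]/\sigma_j$ if $\sigma_j>0,$ and $c_j=0$ otherwise. The variables $Y_j/\sigma_j$ with $\sigma_j>0$ are orthonormal, so that $\sum_jc_j^2\leq\widetilde{\ex}H^2=\|h\|_{\mathbb{H}}^2$ by Bessel's inequality. By the Cauchy--Schwarz inequality in $\rr^2,$
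\begin{equation*}
\tau\langle w,e_j\rangle^2=\tau\left(\sigma_jc_j+\langle w-h,e_j\rangle\right)^2\leq(1+\tau\sigma_j^2)\left(c_j^2+\tau\langle w-h,e_j\rangle^2\right).
\end{equation*}
Dividing by $2(1+\tau\sigma_j^2)$ and summing, we get $Q(w)\leq\frac12\|h\|_{\mathbb{H}}^2+\frac12\tau\varepsilon^2.$ Furthermore, $G(0)\geq e^{-\tau\varepsilon^2/2}\,\widetilde{\pp}(\|W\|_\infty<\varepsilon)$ by the definition of $G.$ Hence
\begin{equation*}
-\log G(w)=Q(w)-\log G(0)\leq\frac12\|h\|_{\mathbb{H}}^2-\log\widetilde{\pp}(\|W\|_\infty<\varepsilon)+\tau\varepsilon^2,
\end{equation*}
and it remains to take the infimum over $h.$
\end{proof}

\end{document}
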